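# Deeply-Debiased Off-Policy Interval Estimation with an Unbounded Conditional Density Ratio: The Exact Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval (CI) for the value of a policy is built from nuisance estimators, and one would like to know how slowly these may converge. Shi, Wan, Chernozhukov and Song (2021) showed that any polynomial rates suffice when a conditional density ratio is bounded. That assumption forces the number of states to be bounded. We remove it and determine the minimax rate, up to logarithms, in terms of the three nuisance rates, the number of state-action pairs and the size of the ratio. Apart from a boundary case, this gives a necessary and sufficient condition for efficient interval estimation.

## 1 Introduction

In reinforcement learning, a new policy must often be assessed from trajectories recorded under an old one. This is the problem of off-policy evaluation (OPE). A decision based on such an assessment needs a CI as well as a point estimate.

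The state space is seldom small compared with the data. Twenty binary measurements on a patient already define a million states, most of which a study will rarely or never see. Nuisance functions are then hard to learn, and their errors can bias the CI.

We therefore ask: *when the state space grows with the sample size, exactly which nuisance rates permit a valid and efficient CI?* We answer this with an explicit exponent.

**Overview of the OPE Literature.** Let $N$ be the number of transitions. Suppose that the Q-function, the conditional density ratio and the marginalized density ratio are estimated at rates $N^{-\alpha_1}$, $N^{-\alpha_2}$ and $N^{-\alpha_3}$. Double reinforcement learning (DRL; Kallus and Uehara, 2019) is efficient if $\alpha_1+\alpha_3>1/2$. The closest work to ours is Shi et al. (2021), whose estimator of order $m$ needs only $\alpha_1+(m-1)\alpha_2+\alpha_3>1/2$, provided that the conditional ratio is bounded. Efficiency of plug-in methods in tabular and linear models is studied by Yin and Wang (2020) and Hao et al. (2021).

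Large discrete spaces are better understood for one-step problems. Ma et al. (2021) treat bandits. For treatment effects with $K$ categories, Zeng et al. (2024) prove the lower bound $N^{-1/2}+K/(N\log N)$, and Tan and Syrgkanis (2026) report a matching estimator. This rate does not take nuisance estimators as input.

Lower bounds given black-box nuisance estimators were introduced by Balakrishnan et al. (2023), whose framework we use. Later developments include Jin and Syrgkanis (2024), Bonvini et al. (2024), Jin et al. (2025) and Gu et al. (2026). To our knowledge, no earlier result determines what an estimate of the conditional density ratio is worth.

Our proofs use three earlier ideas. The debiasing series is that of Shi et al. (2021). Splitting higher-order corrections into dyadic pieces and dropping the noisy ones goes back to Robins et al. (2008, 2017), who split by basis index; see Liu et al. (2017) for related estimators. The lower bound uses the information-percolation inequality of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

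**Advances of the Proposed Method.** We split each correction according to how rarely its state-action pairs are visited. This leads to an exponent $\varrho$, defined in (6). The resulting method is:

- **efficient** whenever $\varrho>1/2$. The conditional ratio may be arbitrarily large, and its estimator need only converge in spectral norm (Theorem 1).
- **flexible**. Arbitrary positive rates give a valid CI if the conditional ratio is $O(N^{\lambda})$ for some $\lambda<1$, or if there are $O(\sqrt N)$ pairs (Theorem 2 and Corollary 1). The setting of Shi et al. is $\lambda=0$.
- **optimal**. If $\varrho<1/2$, no estimator is $\sqrt N$-consistent over the model, and ours attains the best rate $N^{-\varrho}$ up to logarithms (Theorem 3).

For example, with $N^{3/4}$ pairs and a common nuisance rate $N^{-\alpha}$, efficient inference is possible for $\alpha>1/14$ and impossible for $\alpha<1/14$.

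## 2 Preliminaries

### 2.1 Off-Policy Evaluation

Let $\mathcal X=\mathcal S\times\mathcal A$ be the set of state-action pairs, and let $K=|\mathcal X|$. Write $X_t=(S_t,A_t)$, and let the rewards satisfy $|R_t|\le1$. The law of $S_{t+1}$ given the history up to time $t$ depends only on $X_t$. The mean of $R_t$ given $X_t$ and the earlier history is $r(X_t)$. The behavior policy is unknown and may depend on the history.

We observe $n$ i.i.d. stationary trajectories with $T$ transitions each, so $N=nT$. A generic transition is $O=(X,R,S')$. The law $p$ of $X$ is positive on $\mathcal X$.

Fix a discount factor $\gamma\in(0,1)$, a target policy $\pi$ and a reference distribution $\mathbb G$. Put
$$h(s,\pi)=\sum_a\pi(a|s)h(s,a),\qquad (Ph)(x)=\mathbb E\{h(S',\pi)\mid X=x\},$$
$$L=I-\gamma P,\qquad \Gamma=L^{-1}=\sum_{t\ge0}\gamma^tP^t.$$
Let $g(s,a)=\mathbb G(s)\pi(a|s)$, viewed as a row vector. The Q-function is $Q^\pi=\Gamma r$, and the target is $\eta^\pi=gQ^\pi$. The marginalized and conditional density ratios are
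$$\omega^\pi(x)=\frac{(1-\gamma)(g\Gamma)(x)}{p(x)},\qquad \tau^\pi(x,y)=\frac{(1-\gamma)\Gamma(y,x)}{p(x)}.$$

Inner products, norms of functions and adjoints are taken with respect to $p$. For a kernel $\tau$, let $\|\tau\|_2$ and $\|\tau\|_{\rm op}$ be the Frobenius and spectral norms of the matrix $\{\sqrt{p(x)}\,\tau(x,y)\sqrt{p(y)}\}$. The first is the $L_2$-norm used by Shi et al. The second is never larger, and can be smaller by a factor $\sqrt K$.

### 2.2 Double Reinforcement Learning and Deep Debiasing

Define
$$\varphi(O;Q,\omega)=\frac{\omega(X)}{1-\gamma}\{R+\gamma Q(S',\pi)-Q(X)\},\qquad \varphi^\pi=\varphi(\cdot\,;Q^\pi,\omega^\pi).$$
The semiparametric efficiency bound is $\sigma^2=\mathbb E\varphi^\pi(O)^2$ (Kallus and Uehara, 2019). DRL averages $g\widehat Q+\varphi(O;\widehat Q,\widehat\omega)$.

For every $h$ we have $(1-\gamma)gh=\langle\omega^\pi,Lh\rangle$. Hence, for fixed $\widehat Q$ and $\widehat\omega$,
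$$\eta^\pi-g\widehat Q-\mathbb E\varphi(O;\widehat Q,\widehat\omega)=\langle f,e\rangle,\qquad e=Q^\pi-\widehat Q,\quad f=\frac{L^*(\omega^\pi-\widehat\omega)}{1-\gamma}.\tag{1}$$
Deep debiasing uses an estimate of $\tau^\pi$ to reduce this bias repeatedly.

### 2.3 Limitations of a Bounded Conditional Ratio

Because $\Gamma\ge I$ entrywise and the rows of $(1-\gamma)\Gamma$ sum to one,
$$1-\gamma\le p(x)\tau^\pi(x,x)\le1,\qquad (1-\gamma)K\le\frac{1-\gamma}{\min_x p(x)}\le\|\tau^\pi\|_\infty\le\frac1{\min_x p(x)}.\tag{2}$$
Theorems 2 and 3 of Shi et al. assume $\|\tau^\pi\|_\infty=O(1)$. They therefore concern boundedly many pairs, each visited a constant fraction of the time.

We let the model change with $N$, and allow $K=O(N^\kappa)$ and $\|\tau^\pi\|_\infty=O(N^\lambda)$. A debiasing step at a pair $y$ can now multiply the variance by $1/\{Np(y)\}$. Each further order removes bias, but it may add more noise than it removes.

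## 3 Pruned Deep Debiasing

### 3.1 An Overview of the Procedure

The inputs are an order $m\ge2$ and a threshold $\delta_N>0$.

**Step 1. Data Splitting.** List the transitions trajectory by trajectory. Set $q=\lceil\log^2N\rceil$ and $N'=q\lfloor(N-q)/(2q)\rfloor$. The folds $\mathbb I_1$ and $\mathbb I_2$ are the first and last $N'$ transitions. Each fold is a union of $q$ *combs*, a comb being a set of transitions whose positions agree modulo $q$.

**Step 2. Estimation of Nuisance Functions.** For fold $k$, obtain $\widehat Q_k,\widehat\omega_k,\widehat\tau_k$ from the other fold and from any information independent of the data. Regularize them as in Section 3.3. This also produces weights $\widehat p_k$ and a kernel $\widetilde\tau_k$.

**Step 3. Debias Iteration.** From one comb of $\mathbb I_k$, compute the estimate $\widehat C_k$ of the bias (1) described in Section 3.2.

**Step 4. Construction of the CI.** Add the corrections to DRL and form a Wald interval, as in Section 3.4.

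We drop the index $k$ when discussing one fold.

### 3.2 Debias Iteration

#### 3.2.1 The bias series

Let $\widetilde\Gamma(y,x)=p(x)\widetilde\tau(x,y)/(1-\gamma)$, $M=I-\widetilde\Gamma L$ and $d=(I-M)e$. Then
$$\langle f,e\rangle=\sum_{j=1}^{m-1}\langle f,M^{j-1}d\rangle+\langle f,M^{m-1}e\rangle.\tag{3}$$

Take $m$ disjoint groups of size $\lfloor N'/(qm)\rfloor$ from the comb, and denote their averages by $\mathbb P_0,\dots,\mathbb P_{m-1}$. We estimate $\langle f,\cdot\rangle$, $M$ and $d$ by
$$\begin{aligned}
\widehat F(h)&=gh-(1-\gamma)^{-1}\mathbb P_0[\widehat\omega(X)\{h(X)-\gamma h(S',\pi)\}],\\
(\widehat M_ih)(y)&=h(y)-(1-\gamma)^{-1}\mathbb P_i[\widetilde\tau(X,y)\{h(X)-\gamma h(S',\pi)\}],\quad 1\le i\le m-2,\\
\widehat d(y)&=(1-\gamma)^{-1}\mathbb P_{m-1}[\widetilde\tau(X,y)\{R+\gamma\widehat Q(S',\pi)-\widehat Q(X)\}].
\end{aligned}$$
Substituting these into the sum in (3) gives the correction of Shi et al., with disjoint groups in place of U-statistics.

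#### 3.2.2 Routes

Partition $\mathcal X$ into the levels
$$\mathcal X_0=\{N\widehat p\ge1\},\qquad \mathcal X_l=\{2^{-l}\le N\widehat p<2^{1-l}\}\quad(1\le l\le\lceil\log_2K\rceil),$$
and a remainder $\mathcal X_\infty$. Let $\Pi_l$ be multiplication by the indicator of $\mathcal X_l$.

A *route* is a sequence of levels $\mathbf l=(l_1,\dots,l_j)$ with $1\le j\le m-1$. Define
$$Z_{\mathbf l}=\langle f,\Pi_{l_1}M\Pi_{l_2}\cdots M\Pi_{l_j}d\rangle,\qquad \widehat Z_{\mathbf l}=\widehat F(\Pi_{l_1}\widehat M_1\Pi_{l_2}\cdots\widehat M_{j-1}\Pi_{l_j}\widehat d).$$
The sum in (3) equals $\sum_{\mathbf l}Z_{\mathbf l}$.

For a route with finite entries, put
$$v(\mathbf l)=N^{-1}\,2^{l_1+\dots+l_j}\min_i\mu_{l_i},\qquad \mu_l=\min(1,2^{-l}K/N).$$
We *keep* a route if its entries are finite and $v(\mathbf l)\le\delta_N^2$. The correction $\widehat C$ is the sum of $\widehat Z_{\mathbf l}$ over the kept routes.

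#### 3.2.3 The exponent

A *profile* is a sequence $\mathbf z=(z_1,\dots,z_j)$, of any length $j\ge1$, with entries in $[(1-\kappa)_+,\lambda-\kappa]$. It represents a route whose $i$th level spreads probability $N^{-z_i}$ over $N^\kappa$ pairs. Set $z_0=z_{j+1}=0$ and $(a_1,\dots,a_{j+1})=(\alpha_3,\alpha_2,\dots,\alpha_2,\alpha_1)$. Define
$$B(\mathbf z)=\sum_{i=1}^{j+1}\max\Big\{a_i,\frac{|z_i-z_{i-1}|}2\Big\},\tag{4}$$
$$D(\mathbf z)=\frac12\Big\{1+\max_iz_i-\sum_{i=1}^j(z_i+\kappa-1)\Big\}.\tag{5}$$
Informally, discarding the route costs bias $N^{-B}$, and keeping it costs standard deviation $N^{-D}$. The worst route determines the exponent
$$\boxed{\ \varrho=\inf_{\mathbf z}\max\{B(\mathbf z),D(\mathbf z)\}.\ }\tag{6}$$
If $\lambda<1$ there are no profiles, and $\varrho=\infty$. For each length $j$, the minimization is a linear program.

Throughout, $m$ is any fixed order with $\alpha_1+(m-1)\alpha_2+\alpha_3>1/2$, and
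$$\delta_N=\begin{cases}N^{-1/2}e^{-\sqrt{\log N}},&\varrho>1/2,\\ N^{-\varrho}\log N,&\varrho\le1/2.\end{cases}$$
In particular, the threshold used for efficient inference does not involve the exponents.

The next three lemmas assume Conditions (B2)–(B4) of Section 4 and large $N$. They hold on the event $\mathcal E$ that each of the three nuisance errors in (B2) is at most its rate $N^{-\alpha_i}$ times $\log N$. We write $a\lesssim b$ for $a\le C(\log N)^Cb$, where $C$ depends only on $\gamma$, $m$ and the constants and exponents in the conditions. Put $\alpha_0=\min(\alpha_1,\alpha_3)$.

**Lemma 1.** *Suppose that the transitions in the comb are i.i.d. and independent of the nuisance estimators. Given these estimators, every route with finite entries satisfies*
$$\mathbb E\widehat Z_{\mathbf l}=Z_{\mathbf l},\qquad {\rm Var}(\widehat Z_{\mathbf l})\lesssim v(\mathbf l)+N^{-1-2\alpha_0}.$$

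**Lemma 2.** *Every discarded route satisfies $|Z_{\mathbf l}|\lesssim N^{-\varrho}+N^{-1}$.*

### 3.3 Regularizing the Nuisance Functions

**The Q-function and the Marginalized Ratio.** Clip $\widehat Q$ to $[-(1-\gamma)^{-1},(1-\gamma)^{-1}]$ and $\widehat\omega$ to $[0,\log N]$. For large $N$, neither error increases.

**The Conditional Ratio.** Motivated by (2), set $\widehat p(x)=1/\widehat\tau(x,x)$. If some diagonal entry is not positive, set $\widehat C=0$ instead. Consider the nonnegative kernels $\tau$ that satisfy
$$\max_y\sum_x\widehat p(x)\tau(x,y)\le\log N,\qquad \max_x\sum_y\widehat p(y)\tau(x,y)\le\log N.$$
Among them, let $\widetilde\tau$ minimize the spectral norm of $\{\sqrt{\widehat p(x)}\,(\tau-\widehat\tau)(x,y)\sqrt{\widehat p(y)}\}$. This is a convex program.

**Lemma 3.** *We have $(1-\gamma)/2\le p/\widehat p\le2$ and $\|\widetilde\tau-\tau^\pi\|_{\rm op}\lesssim N^{-\alpha_2}$. Moreover,*
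$$\max_y\sum_xp(x)\widetilde\tau(x,y)\lesssim1,\qquad \max_x\sum_yp(y)\widetilde\tau(x,y)\lesssim1.$$

### 3.4 Construction of the CI

With $\widehat\varphi_k=\varphi(\cdot\,;\widehat Q_k,\widehat\omega_k)$, define
$$\widehat\eta=\frac12\sum_{k=1}^2\Big\{g\widehat Q_k+\frac1{N'}\sum_{i\in\mathbb I_k}\widehat\varphi_k(O_i)+\widehat C_k\Big\},\qquad \widehat\sigma^2=\frac1{2N'}\sum_{k=1}^2\sum_{i\in\mathbb I_k}\widehat\varphi_k(O_i)^2.$$
The CI of level $1-\varepsilon$ is $\widehat\eta\pm\Phi^{-1}(1-\varepsilon/2)\,\widehat\sigma/\sqrt N$, where $\Phi$ is the standard normal distribution function.

## 4 Efficiency, Flexibility and Optimality

Theorem 1 expands the estimator, Theorem 2 gives coverage, and Theorem 3 is the converse. Limits are taken as $N\to\infty$, so either $n$ or $T$ may stay fixed. The model may vary arbitrarily with $N$, subject to the following conditions with fixed $\gamma$, fixed exponents and a fixed $C_0\ge1$.

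**(B1)** The process $(S_t,A_t,R_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(t)\le C_0e^{-t/C_0}$.

**(B2)** For some $\alpha_1>0$ and $\alpha_3\ge\alpha_2>0$, and for $k=1,2$,
$$\mathbb E\|\widehat Q_k-Q^\pi\|_2^2\le C_0N^{-2\alpha_1},\quad \mathbb E\|\widehat\tau_k-\tau^\pi\|_{\rm op}^2\le C_0N^{-2\alpha_2},\quad \mathbb E\|\widehat\omega_k-\omega^\pi\|_2^2\le C_0N^{-2\alpha_3}.$$

**(B3)** For all $x$, $\omega^\pi(x)\le C_0$ and $\sum_yp(y)\tau^\pi(x,y)\le C_0$.

**(B4)** $K\le C_0N^\kappa$ and $\|\tau^\pi\|_\infty\le C_0N^\lambda$, where $0\le\kappa<\infty$ and $\kappa\le\lambda\le\infty$.

Condition (B1) is Condition (A1) of Shi et al.

Condition (B2) is their (A2) with a weaker norm for $\widehat\tau$. The ordering $\alpha_3\ge\alpha_2$ loses nothing. Indeed, $\sum_yg(y)\widehat\tau(\cdot,y)$ estimates $\omega^\pi$ with error at most $\|g/p\|_2\|\widehat\tau-\tau^\pi\|_{\rm op}$, and $g/p\le C_0/(1-\gamma)$.

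Condition (B3) says that the data cover the target policy when it is started from $g$ or from $p$. It bounds two averages of $\tau^\pi$, whereas their (A3) bounds every entry.

Condition (B4) records the size of the problem, and $\lambda=\infty$ imposes no bound on $\tau^\pi$. By (2), their (A3) implies (B3) and (B4) with $\kappa=\lambda=0$.

**Theorem 1 (Efficiency).** *Under (B1)–(B4), there is a constant $C$ such that*
$$\widehat\eta-\eta^\pi=\frac1N\sum_{i=1}^N\varphi^\pi(O_i)+O_p\{N^{-\varrho}(\log N)^C\}+o_p(N^{-1/2}).$$

Thus $\widehat\eta$ is asymptotically linear with the efficient influence function when $\varrho>1/2$.

**Theorem 2 (Flexibility).** *Suppose that (B1)–(B4) hold, that $\sigma^2$ is bounded away from zero, and that $\varrho>1/2$. Then $\widehat\sigma/\sigma\to1$ in probability, and $\sqrt N(\widehat\eta-\eta^\pi)/\widehat\sigma$ converges in law to a standard normal. In particular, the coverage of the CI tends to $1-\varepsilon$.*

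**Theorem 3 (Optimality).** *Fix $\gamma$ and exponents with $\varrho<\infty$, and let $C_0$ be sufficiently large. For every $\varepsilon>0$ there is $c>0$ with the following property. For all $n$ and $T$, there are $\mathcal X,\pi,\mathbb G$, nonrandom $\widehat Q,\widehat\omega,\widehat\tau$, and a finite family of models satisfying (B1)–(B4) and $\sigma^2\ge3/4$, such that every estimator $\widetilde\eta$ has*
$$\max_{\rm family}\ \mathbb P\{|\widetilde\eta-\eta^\pi|\ge cN^{-\varrho}\}\ge\tfrac12-\varepsilon.$$
*The models share the same $p$, and (B2) holds for them even with $\|\widehat\tau-\tau^\pi\|_2$ in place of the spectral norm.*

Apply Theorem 3 to the midpoint of an interval. If $\varrho<1/2$, no CI of a fixed level above one half can be uniformly valid and have length $O_p(N^{-1/2})$.

If $\alpha_1\le1/2$, the usual two-point argument also gives the lower bound $N^{-1/2}$: take a single pair with mean reward $\pm cN^{-1/2}$. The minimax rate is then $N^{-\min(\varrho,1/2)}$ up to logarithms, under either norm for $\widehat\tau$.

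## 5 Examples

We first determine when arbitrary positive rates suffice.

**Corollary 1.**

1. *If $\kappa\le1/2$, or if $\kappa<1$ and $\lambda\le1$, then $\varrho>1/2$ for all positive rates.*
2. *If $\kappa>1/2$ and $\lambda>1$, then $\varrho<1/2$ for all sufficiently small positive rates.*
3. *If $\kappa>1$, then $\varrho-1/2$ has the sign of $\alpha_1+\alpha_3-1/2$. If in addition $\lambda=\kappa$, then*
$$\varrho=\min_{j\ge1}\max\Big\{\alpha_1+(j-1)\alpha_2+\alpha_3,\ \frac{1-j(\kappa-1)}2\Big\}.$$

By part 3, the DRL condition cannot be relaxed once $\kappa>1$, although debiasing can still improve the rate. For intermediate $\kappa$ and a common nuisance rate, the threshold has a closed form.

**Corollary 2.** *Let $1/2<\kappa<1$, $\lambda=\infty$ and $\alpha_1=\alpha_2=\alpha_3=\alpha$. Put*
$$\alpha^*(\kappa)=\max_{j\ge2}\ \min\Big\{\frac1{2(j+1)},\ \frac{j(\kappa-1/2)-1/2}{\lceil j^2/2\rceil-1}\Big\}.$$
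*Then $\varrho>1/2$ if $\alpha>\alpha^*(\kappa)$, and $\varrho<1/2$ if $\alpha<\alpha^*(\kappa)$.*

For $\lambda=\infty$, the two corollaries give the following critical rates.

| $\kappa$ | $\le1/2$ | $3/5$ | $2/3$ | $3/4$ | $4/5$ | $[5/6,1)$ | $>1$ |
|---|---|---|---|---|---|---|---|
| critical $\alpha$ | $0$ | $1/98$ | $1/34$ | $1/14$ | $1/10$ | $1/6$ | $1/4$ |

The requirements of Shi et al. and of DRL are the two ends of this curve.

## 6 Discussion

### 6.1 Order Selection

Theorems 1 and 2 hold for every sufficiently large fixed order, since pruning removes the routes that would inflate the variance. When $\varrho\le1/2$, our threshold uses $\varrho$, and we do not claim adaptation to it.

### 6.2 Boundary and Finite-Sample Behavior

At $\varrho=1/2$ we obtain the rate $N^{-1/2}$ up to logarithms, but we do not settle efficiency. The guarantees are asymptotic, and we have not studied the procedure numerically.

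### 6.3 Markov Behavior Policies

The behavior policy in Theorem 3 remembers its previous action, as (B1) permits. For $T=1$ it can be replaced by the Markov policy proportional to $p(s,\cdot)$. That policy gives the same law of a transition. It also restarts the chain with probability at least $1/2$ at each step, so (B1) still holds. Whether long trajectories from a Markov behavior policy allow a better exponent remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3 and Basic Bounds

An entry of a matrix is bounded by its spectral norm. So on $\mathcal E$,
$$p(x)|\widehat\tau(x,x)-\tau^\pi(x,x)|\le N^{-\alpha_2}\log N\le(1-\gamma)/2.$$
With (2), this gives the bounds on $p/\widehat p$. The spectral norms weighted by $p$ and by $\widehat p$ are therefore equivalent up to constants.

By (B3) and the identity $\sum_xp(x)\tau^\pi(x,y)=1$, the kernel $\tau^\pi$ is feasible for large $N$. In the $\widehat p$-weighted norm, the triangle inequality then shows that $\widetilde\tau$ is at most twice as far from $\tau^\pi$ as $\widehat\tau$ is. The last two bounds follow from feasibility of $\widetilde\tau$ and $p\le2\widehat p$. ∎

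Call a matrix $A$ *tame* if its operator norms on $L_\infty$ and $L_1(p)$ are both $\lesssim1$, that is,
$$\max_y\sum_x|A(y,x)|\lesssim1,\qquad \max_x\sum_y\frac{p(y)|A(y,x)|}{p(x)}\lesssim1.$$
Adjoints of tame matrices are tame, as are sums and products of boundedly many. By Cauchy–Schwarz, a tame matrix satisfies $(Ah)^2\lesssim|A|h^2$ pointwise, where $|A|$ is the entrywise absolute value. Hence its $L_2(p)$ operator norm $\|A\|_{2\to2}$ is $\lesssim1$.

Condition (B3) gives $\gamma pP\le p\Gamma\le C_0p/(1-\gamma)$, so $P$ and $L$ are tame. Lemma 3 shows that $\widetilde\Gamma$, and hence $M$, is tame. It also gives $\widetilde\tau(x,y)\lesssim1/p(y)$. Since $M=(\Gamma-\widetilde\Gamma)L$,
$$\|M\|_{2\to2}\lesssim N^{-\alpha_2},\quad \|f\|_2\lesssim N^{-\alpha_3},\quad \|e\|_2+\|d\|_2\lesssim N^{-\alpha_1},\quad \|f\|_\infty+\|d\|_\infty\lesssim1.\tag{7}$$
The bounds on $p/\widehat p$ also give
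$$\frac1{Np}\lesssim2^l\ \text{on }\mathcal X_l\ \ (0\le l<\infty),\qquad p(\mathcal X_l)\lesssim\mu_l\ \ (1\le l<\infty),\qquad p(\mathcal X_\infty)\lesssim N^{-1}.\tag{8}$$

### A.2 Proof of Lemma 1

Unbiasedness holds because the factors of $\widehat Z_{\mathbf l}$ are unbiased and use independent groups. For the variance, define
$$h_j=\Pi_{l_j}\widehat d,\qquad h_i=\Pi_{l_i}\widehat M_ih_{i+1},\qquad \chi_i(y)=\mathbb Eh_i(y)^2,$$
$$f_1=\Pi_{l_1}f,\qquad f_{i+1}=\Pi_{l_{i+1}}M^*f_i.$$

Each group has size $\gtrsim N$, and $\widetilde\tau(x,y)^2\lesssim\widetilde\tau(x,y)/p(y)$. So for a fixed function $h$,
$${\rm Var}\{\widehat M_ih(y)\}\lesssim\frac{\{\widetilde\Gamma(I+P)h^2\}(y)}{Np(y)},\qquad {\rm Var}\{\widehat d(y)\}\lesssim\frac1{Np(y)}.$$
The nonnegative matrix $H=I+\widetilde\Gamma(I+P)$ is tame and dominates $|M|$. Using (8) and the independence of $\widehat M_i$ and $h_{i+1}$, we obtain the pointwise bounds
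$$\chi_j\lesssim2^{l_j}1_{\mathcal X_{l_j}},\qquad \chi_i\lesssim2^{l_i}\Pi_{l_i}H\chi_{i+1}.\tag{9}$$

Replacing the estimated factors one at a time gives
$$\widehat Z_{\mathbf l}-Z_{\mathbf l}=\{\widehat F(h_1)-\langle f,h_1\rangle\}+\sum_{i<j}\langle f_i,(\widehat M_i-M)h_{i+1}\rangle+\langle f_j,\widehat d-d\rangle.$$
Given the later groups, each term is a centered average over one group. Up to sign, the $i$th middle term averages $(\widetilde\Gamma^*f_i)(X)\{h_{i+1}(X)-\gamma h_{i+1}(S',\pi)\}$. The last term averages $(\widetilde\Gamma^*f_j)(X)$ times a bounded residual. Therefore
$$N\,{\rm Var}(\widehat Z_{\mathbf l})\lesssim\|\chi_1\|_1+\sum_{i<j}\big\langle(\widetilde\Gamma^*f_i)^2,(I+P)\chi_{i+1}\big\rangle+\|f_j\|_2^2.\tag{10}$$

**Case 1: some level is positive.** Let $i^*$ index a largest level, and put $\mu=\mu_{l_{i^*}}$. By (7), (9) and tameness, $\|f_i\|_\infty\lesssim1$ and $\|\chi_i\|_\infty\lesssim2^{l_i+\dots+l_j}$ for all $i$.

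Both $f_{i^*}$ and $\chi_{i^*}$ vanish outside a set of probability $\lesssim\mu$. Propagating from $i^*$ gives
$$\|f_i\|_2^2\lesssim\mu\quad(i\ge i^*),\qquad \|\chi_i\|_1\lesssim\mu\,2^{l_i+\dots+l_j}\quad(i\le i^*).$$
For $i<i^*$, the $i$th middle term of (10) is $\lesssim\|f_i\|_\infty^2\|\chi_{i+1}\|_1$. For $i\ge i^*$, it is $\lesssim\|f_i\|_2^2\|\chi_{i+1}\|_\infty$. So every term of (10) is $\lesssim\mu2^{l_1+\dots+l_j}=Nv(\mathbf l)$.

**Case 2: all levels are zero.** The variance bound for $\widehat d$ and (9) give
$$\|\chi_j\|_1\lesssim\min\{1,\|d\|_2^2+K/N\}\lesssim N^{-2\alpha_1}+\mu_0.$$
By (9), the same bound holds for every $\|\chi_i\|_1$. Also $\|f_i\|_\infty\lesssim1$ and $\|f_j\|_2^2\lesssim N^{-2\alpha_3}$. Substituting in (10) finishes the proof. ∎

### A.3 Reduction to Unimodal Profiles

A profile is *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards. Given any profile $\mathbf z$, let $z^*=z_{i^*}$ be a largest entry. Set $c_0=c'_{j+1}=0$ and
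$$c_i=\max(c_{i-1}+a_i,\ z_i/2)\quad(1\le i\le i^*),\qquad c_i'=\max(c'_{i+1}+a_{i+1},\ z_i/2)\quad(i^*\le i\le j).\tag{11}$$

**Lemma 4.** *There is a unimodal profile $\bar{\mathbf z}$ with*
$$B(\bar{\mathbf z})\le c_{i^*}+c'_{i^*}\le B(\mathbf z),\qquad D(\bar{\mathbf z})\le D(\mathbf z).$$
*If $\varrho<\infty$, the infimum in (6) is attained by a unimodal profile.*

*Proof.* Put $\bar z_i=\min(2c_i,z^*)$ for $i\le i^*$, and $\bar z_i=\min(2c_i',z^*)$ for $i\ge i^*$. Both formulas give $z^*$ at $i^*$. The sequence is unimodal and $z_i\le\bar z_i\le z^*$. So it is a profile, and $D(\bar{\mathbf z})\le D(\mathbf z)$.

For $i\le i^*$ we have $c_i-c_{i-1}\ge\max\{a_i,(\bar z_i-\bar z_{i-1})/2\}$, and the symmetric inequality holds to the right of $i^*$. Summing gives $B(\bar{\mathbf z})\le c_{i^*}+c'_{i^*}$.

The sum of the first $i$ terms of (4) is at least $z_i/2$, so by induction it is at least $c_i$. The same argument from the right gives $c_{i^*}+c'_{i^*}\le B(\mathbf z)$.

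Finally, $B(\mathbf z)\ge\max\{z^*,(j-1)\alpha_2\}$. Thus (6) minimizes a continuous function over finitely many compact sets, and any minimizer can be replaced by a unimodal one. ∎

### A.4 Proof of Lemma 2

**Routes through $\mathcal X_\infty$.** Here $Z_{\mathbf l}$ is the integral over $\mathcal X_\infty$ of a product of two functions of size $\lesssim1$. By (8), $|Z_{\mathbf l}|\lesssim N^{-1}$.

**Routes with all levels zero.** Here $v(\mathbf l)=N^{-1}\min(1,K/N)$. The route is discarded only if $\varrho>1/2$ and $K/N>e^{-2\sqrt{\log N}}$. For large $N$ this forces $\kappa\ge1$. Then $(0)$ is a profile with $B=\alpha_1+\alpha_3$ and $D\le1/2$, so $\alpha_1+\alpha_3\ge\varrho$. By (7), $|Z_{\mathbf l}|\lesssim N^{-\alpha_1-\alpha_3}\le N^{-\varrho}$.

**All other routes.** We may assume that every level on the route is nonempty. Absorb the factors $\Pi_0$ into their neighbors, and relabel the positive levels as $l_1,\dots,l_j$. This leaves $v(\mathbf l)$ unchanged, and
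$$Z_{\mathbf l}=\langle f',\Pi_{l_1}M_1\Pi_{l_2}\cdots M_{j-1}\Pi_{l_j}d'\rangle.$$
Each $M_i$ is tame and contains at least one factor $M$. So $f'$, $M_i$ and $d'$ obey the bounds for $f$, $M$ and $d$ in (7).

By (2), (B4) and Lemma 3, a nonempty positive level satisfies $2^{l_i}\le CN^{\lambda-1}$. For large $N$ this requires $\lambda\ge1$. Put
$$s_i=\min\{l_i\log2/\log N,\ \lambda-1\},\qquad z_i=(s_i+1-\kappa)_+.$$
Then $\mathbf z$ is a profile, $\mu_{l_i}\le C_0N^{-z_i}$, and $2^{l_i}\le CN^{z_i+\kappa-1}$. Consequently
$$v(\mathbf l)\le CN^{-2D(\mathbf z)},$$
with no logarithmic factor.

Let $f_1=\Pi_{l_1}f'$ and $f_i=\Pi_{l_i}M_{i-1}^*f_{i-1}$. We have $\|f_1\|_2\lesssim N^{-\alpha_3}$ and $\|f_i\|_2\lesssim N^{-\alpha_2}\|f_{i-1}\|_2$. By (8) and $\|f_i\|_\infty\lesssim1$, we also have $\|f_i\|_2\lesssim N^{-z_i/2}$. Induction gives $\|f_{i^*}\|_2\lesssim N^{-c_{i^*}}$, with $c_i$ as in (11).

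The same argument from the right gives $\|\Pi_{l_{i^*}}M_{i^*}\cdots\Pi_{l_j}d'\|_2\lesssim N^{-c'_{i^*}}$. By Cauchy–Schwarz and Lemma 4,
$$|Z_{\mathbf l}|\lesssim N^{-B(\bar{\mathbf z})},\qquad \delta_N^2<v(\mathbf l)\le CN^{-2D(\bar{\mathbf z})}.$$
Since $\delta_NN^\varrho\to\infty$, the second inequality forces $D(\bar{\mathbf z})<\varrho$. By (6), $B(\bar{\mathbf z})\ge\varrho$. ∎

### A.5 Proof of Theorem 1

Fix a fold. By Markov's inequality, $\mathbb P(\mathcal E^c)\le3C_0/\log^2N$.

**Part 1: decoupling.** Consider an initial and a final segment of the list of transitions, at distance at least $q$. At most one trajectory meets both. So their joint law is within $\beta(q-1)$, in total variation, of the product of their laws.

Apply this at each gap and use the triangle inequality, as in Yu (1994). The joint law of the other fold and the transitions of one comb is then within $N\beta(q-1)$ of the law under which all of these are independent. By (B1), $qN\beta(q-1)\to0$. We may therefore bound the probability of an event for each comb under independence, and add the bounds.

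**Part 2: the DRL term.** Let $\psi=\widehat\varphi-\varphi^\pi$, and let $\mathbb E_O$ integrate over an independent transition. On $\mathcal E$, boundedness and tameness of $P$ give $\mathbb E_O\psi^2\lesssim N^{-2\alpha_0}$.

Under independence, Chebyshev's inequality shows that the average of $\psi-\mathbb E_O\psi$ over a comb exceeds $N^{-1/2-\alpha_0/2}$ in absolute value with probability $\lesssim N^{-\alpha_0}$. A union bound over the $q$ combs, together with (1), gives
$$g\widehat Q+\frac1{N'}\sum_{i\in\mathbb I_k}\widehat\varphi(O_i)=\eta^\pi-\langle f,e\rangle+\frac1{N'}\sum_{i\in\mathbb I_k}\varphi^\pi(O_i)+o_p(N^{-1/2}).\tag{12}$$

**Part 3: the correction.** There are at most $m(\lceil\log_2K\rceil+2)^m\lesssim1$ routes. Combine (3), (7) and Lemmas 1 and 2. On $\mathcal E$ and under independence, the conditional root mean square of $\widehat C-\langle f,e\rangle$ is
$$\lesssim\delta_N+N^{-\varrho}+N^{-1}+N^{-1/2-\alpha_0}+N^{-\alpha_1-(m-1)\alpha_2-\alpha_3}.$$
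By the choice of $m$ and $\delta_N$, and by Part 1,
$$\widehat C-\langle f,e\rangle=O_p\{N^{-\varrho}(\log N)^C\}+o_p(N^{-1/2}).$$

Add this to (12) and average over the two folds. Since $\varphi^\pi$ is bounded and $N-2N'<3q$, restoring the omitted transitions changes the result by $O(q/N)$. ∎

### A.6 Proof of Theorem 2

By the Bellman equation, the variables $\varphi^\pi(O_i)$, in the listed order, are uniformly bounded martingale differences. By (B1), the average of their squares has variance $O(1/N)$. This average is therefore $\sigma^2+o_p(1)$.

We use the following case of Theorem 2.3 of McLeish (1974). If the entries of a martingale difference array are bounded by constants tending to zero, and the row sums of squares tend to one in probability, then the row sums are asymptotically standard normal. Apply it to $\varphi^\pi(O_i)/(\sigma\sqrt N)$. With Theorem 1, it shows that $\sqrt N(\widehat\eta-\eta^\pi)/\sigma$ is asymptotically standard normal.

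Markov's inequality on each comb, followed by the union bound used for (12), shows that the average of $(\widehat\varphi_k-\varphi^\pi)^2$ over $\mathbb I_k$ is $o_p(1)$. Hence $\widehat\sigma-\sigma=o_p(1)$, and Slutsky's lemma completes the proof. ∎

### A.7 Proof of Theorem 3

We need the following inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). We include its short proof to cover multiple edges.

**Lemma 5.** *Consider a finite multigraph with distinct vertices $o$ and $o'$. Let $\xi_o=1$, and give the other vertices independent uniform signs $\xi_u$. Each edge $\mathsf e=uu'$ carries an observation $Y_{\mathsf e}\in\{\pm1\}$. Given $\xi$, these are independent with means $\theta_{\mathsf e}\xi_u\xi_{u'}$, where $0\le\theta_{\mathsf e}<1$. Declare each edge open independently with probability $\theta_{\mathsf e}^2$. Then*
$$\mathbb E\big[\{\mathbb E(\xi_{o'}\mid Y)\}^2\big]\le\mathbb P(\text{an open path joins $o$ and $o'$}).$$

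*Proof.* One edge at a time, replace $Y_{\mathsf e}$ by an observation that reveals $\zeta=\xi_u\xi_{u'}$ if the edge is open, and reveals nothing otherwise. We claim that the left side does not decrease.

Condition on the observations at all other edges. Write $\bar\zeta=\mathbb E\zeta$ and $\mathbb E(\xi_{o'}\mid\zeta)=b_0+b_1\zeta$. For either version $Y'$ of the observation,
$$\mathbb E\big[\{\mathbb E(\xi_{o'}\mid Y')\}^2\big]=(b_0+b_1\bar\zeta)^2+b_1^2\,{\rm Var}\{\mathbb E(\zeta\mid Y')\}.$$
For the original observation, the last variance is
$$\frac{{\rm Cov}(\zeta,Y_{\mathsf e})^2}{{\rm Var}(Y_{\mathsf e})}=\frac{\theta_{\mathsf e}^2(1-\bar\zeta^2)^2}{1-\theta_{\mathsf e}^2\bar\zeta^2}\le\theta_{\mathsf e}^2(1-\bar\zeta^2).$$
For the new observation it equals $\theta_{\mathsf e}^2(1-\bar\zeta^2)$. This proves the claim.

After all replacements, suppose that $o'$ is not joined to $o$. Flipping all signs in its open component preserves the observations, so the conditional mean of $\xi_{o'}$ is zero. ∎

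**Part 1: construction.** Let $\mathbf z$ be a unimodal minimizer in (6), with length $j$ and largest entry $z^*$. Put $w_i=N^{-z_i}$, so that $w_0=w_{j+1}=1$, and put $w_*=N^{-z^*}$. Unimodality gives
$$\sum_{i=1}^{j+1}\frac{|z_i-z_{i-1}|}2=z^*,\qquad \prod_{i=1}^j\min\Big(1,\frac{w_i}{w_{i-1}}\Big)=w_*,\qquad \prod_{i=1}^{j+1}\min(w_{i-1},w_i)=w_*\prod_{i=1}^jw_i.\tag{13}$$

For a constant $0<c\le2^{-(j+1)}$, define
$$\theta_i=\big(cN^{B(\mathbf z)-\varrho}\big)^{1/(j+1)}\,N^{-(a_i-|z_i-z_{i-1}|/2)_+},\qquad 1\le i\le j+1.$$
Since $B(\mathbf z)\le\varrho$, (4) and (13) give
$$\theta_i\le\tfrac12,\qquad \theta_iN^{-|z_i-z_{i-1}|/2}\le N^{-a_i},\qquad w_*\prod_{i=1}^{j+1}\theta_i=cN^{-\varrho}.\tag{14}$$

Take disjoint vertex sets $U_0=\{o\}$, $U_{j+1}=\{o'\}$, and $U_1,\dots,U_j$ of size $J=\lceil N^\kappa\rceil$. The models are indexed by signs $\xi$ on the vertices, with $\xi_o=1$. For $0\le i\le j$, *layer $i$* consists of the states $(u,\epsilon)$ with $u\in U_i$ and $\epsilon=\pm1$. Let $\nu$ be uniform within layers and give layer $i$ mass $w_i/W$, where $W=\sum_{i=0}^jw_i\in[1,j+1]$.

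There are two actions.

- *Restart* draws the next state from $\nu$.
- *Go*, from $(u,\epsilon)$ in layer $i-1<j$, climbs to layer $i$ with probability $\min(1,w_i/w_{i-1})$. Given a climb, it chooses $(u',\epsilon')$ with probability $(1+\theta_i\xi_u\xi_{u'}\epsilon\epsilon')/(2J)$. Otherwise, and always from layer $j$, it moves to a uniform state of layer $0$.

Rewards are $\pm1$ and are conditionally independent of the next state. Their mean is $\theta_{j+1}\xi_u\xi_{o'}\epsilon$ for *go* at $(u,\epsilon)$ in layer $j$, and zero elsewhere. The target policy always chooses *go*, and $\mathbb G$ is the point mass at $(o,1)$.

The behavior actions form a stationary Markov chain that ignores the states. After *go* it restarts, and after *restart* it tosses a fair coin.

Set $\widehat Q=0$. Let $\widehat\omega$ and $\widehat\tau$ be the ratios of the model in which every $\theta_i$ is zero. Write $P_0$ and $\Gamma_0$ for the matrices of that model.

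**Part 2: the conditions.** Here $C$ depends only on $\gamma$ and $j$.

One of any two consecutive actions is a restart. So the process from time $t$ on is determined by the actions and the fresh randomness from time $t-2$ on. The action chain has second eigenvalue $-1/2$. Hence $\beta(t)\le2^{2-t}$, and (B1) holds.

Call a law on states *regular* if it is uniform within layers and gives layer $i$ mass at most $w_i$. The law $\nu$ is regular, and every regular law is at most $W\nu$. Averaging over $\epsilon$ shows that *go* maps a regular law to a regular law that depends on neither $\xi$ nor $\theta$. Let $\nu'$ be the image of $\nu$. Then
$$p(s,\text{go})=\nu(s)/3,\qquad p(s,\text{restart})=\{\nu(s)+\nu'(s)\}/3.$$
So $p$ is common to all the models.

For $t\ge1$, $pP^t$ lives on *go* pairs and has a regular state law. Thus $pP^t\le3Wp$. As $g\le6Wp$, (B3) follows. The argument of Section A.1 then bounds the $L_2(p)$ operator norms of $\Gamma$ and $\Gamma_0$ by $C$.

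Next, $K=4(1+jJ)$ and $1/\min p\le CN^{\kappa+z^*}\le CN^\lambda$. By (2), (B4) holds. Every reward has conditional variance at least $3/4$, and $\|\omega^\pi\|_2\ge1$. Hence $\sigma^2\ge3/4$.

Write $P-P_0=\sum_{i=1}^j\Delta_i$, where $\Delta_i$ is the perturbation of the climb into layer $i$. Its Hilbert–Schmidt norm on $L_2(p)$ satisfies
$$\|\Delta_i\|_{\rm HS}^2=\sum_{x,y}\frac{p(x)\Delta_i(x,y)^2}{p(y)}=\theta_i^2\,\frac{w_{i-1}}{w_i}\min\Big(1,\frac{w_i}{w_{i-1}}\Big)^2=\theta_i^2N^{-|z_i-z_{i-1}|}\le N^{-2a_i}.$$
We have $\Gamma-\Gamma_0=\gamma\Gamma_0(P-P_0)\Gamma$, and $a_i\ge\alpha_2$ for $i\le j$. Therefore
$$\|\widehat\tau-\tau^\pi\|_2=(1-\gamma)\|\Gamma-\Gamma_0\|_{\rm HS}\le CN^{-\alpha_2}.$$

The same identity gives $\omega^\pi-\widehat\omega=\gamma\Gamma^*\sum_i\Delta_i^*\widehat\omega$. The function $\widehat\omega$ is constant on the *go* pairs of each positive layer, so $\Delta_i^*\widehat\omega=0$ for $i\ge2$. Hence $\|\widehat\omega-\omega^\pi\|_2\le CN^{-\alpha_3}$.

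Finally, (14) gives $\|Q^\pi\|_2\le C\|r\|_2\le C\theta_{j+1}\sqrt{w_j}\le CN^{-\alpha_1}$. This verifies (B2).

**Part 3: the value.** On *go* pairs, let $\phi_i(u,\epsilon)=\xi_u\epsilon\,1\{u\in U_i\}$. On these pairs,
$$r=\theta_{j+1}\xi_{o'}\phi_j,\qquad P\phi_i=\theta_i\min(1,w_i/w_{i-1})\,\phi_{i-1}\quad(i\ge1),\qquad P\phi_0=0.$$
Also $g\phi_0=1$, and $g\phi_i=0$ for $i\ge1$. By (13) and (14),
$$\eta^\pi=\gamma^jcN^{-\varrho}\,\xi_{o'}.\tag{15}$$

**Part 4: the sign cannot be recovered.** Give $\xi$ the uniform prior. Every *go* follows a restart. So, given $\xi$ and the actions, the observed *go* transitions are i.i.d. with starting law $\nu$. All remaining states and rewards are independent of them and have laws that do not involve $\xi$. It therefore suffices to treat an experiment with $N$ i.i.d. *go* transitions.

Build a multigraph from these transitions.

- A climb from $(u,\epsilon)$ to $(u',\epsilon')$ in layer $i$ gives an edge $uu'$ of type $i$, with observation $\epsilon\epsilon'$.
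- A transition from $(u,\epsilon)$ in layer $j$ gives an edge $uo'$ of type $j+1$, with observation $\epsilon R$.

The graph is independent of $\xi$. Given the graph, the observations are those of Lemma 5, and the rest of the data carries no information on $\xi$.

Put $n_i=N\theta_i^2\min(w_{i-1},w_i)$. A given transition yields an open edge between two given vertices of $U_{i-1}$ and $U_i$ with probability at most $n_i/(N|U_{i-1}||U_i|)$. Since every $z_1,\dots,z_j$ is at least $1-\kappa$, we also have $n_i/J\le1/4$.

Consider self-avoiding paths from $o$ to $o'$ with $h$ edges. Their edges come from distinct, hence independent, transitions. Their $h-1$ interior vertices lie in $U_1\cup\dots\cup U_j$. For a fixed sequence of vertex sets, each interior vertex has at most $J$ choices and contributes a factor $J^{-2}$. So the expected number of open paths with that sequence is at most
$$J^{-(h-1)}\prod_{\text{edges}}n_{\text{type}}.$$

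Every type occurs at least once, and each further edge contributes a factor $n_i/J\le1/4$. There are at most $2^h$ sequences. Thus
$$\mathbb P(\text{an open path joins $o$ and $o'$})\le J^{-j}\prod_{i=1}^{j+1}n_i\sum_{h\ge j+1}2^h4^{-(h-j-1)}=2^{j+2}J^{-j}\prod_{i=1}^{j+1}n_i.$$
By (13), (5), (14) and $D(\mathbf z)\le\varrho$,
$$J^{-j}\prod_{i=1}^{j+1}n_i\le N^{j+1-j\kappa}\,w_*\prod_{i=1}^jw_i\prod_{i=1}^{j+1}\theta_i^2=N^{2D(\mathbf z)}\Big(w_*\prod_{i=1}^{j+1}\theta_i\Big)^2\le c^2.$$

By Lemma 5, any guess of $\xi_{o'}$ is wrong with probability at least
$$\tfrac12-\tfrac12\,\mathbb E\big|\mathbb E(\xi_{o'}\mid\text{data})\big|\ge\tfrac12-2^{j/2}c.$$
By (15), an estimate with error less than $\gamma^jcN^{-\varrho}$ has the sign $\xi_{o'}$. Taking $c\le2^{-j/2}\varepsilon$ proves the theorem with constant $\gamma^jc$. ∎

### A.8 Proof of Corollary 1

By Lemma 4, $\varrho>1/2$ exactly when every profile has $B>1/2$ or $D>1/2$.

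*Part 1.* Let $\kappa<1$. A profile with all entries equal to $1-\kappa$ has $D=1-\kappa/2>1/2$. If $\lambda\le1$, there are no other profiles. If $\kappa\le1/2$, every other profile has $B\ge\max_iz_i>1-\kappa\ge1/2$.

*Part 2.* Choose $z\in[0,1/2)$ with $1-\kappa<z\le\lambda-\kappa$. For a large enough $j$, the constant profile $(z,\dots,z)$ has $D<1/2$. It also has $B\le z+\alpha_1+(j-1)\alpha_2+\alpha_3$, which is below $1/2$ for small rates.

*Part 3.* Every profile has $B\ge\alpha_1+\alpha_3$. The profile $(0)$ attains this value and has $D=1-\kappa/2<1/2$. This gives the statement about signs. If $\lambda=\kappa$, all entries must be zero, and (4)–(6) give the formula. ∎

### A.9 Proof of Corollary 2

Profiles of length one have $D=1-\kappa/2>1/2$. Let $j\ge2$. By (4),
$$B\ge(j+1)\alpha,\qquad \frac{z_i+z_{j+1-i}}2\le B-\alpha|2i-j-1|\quad(1\le i\le j).$$
Sum the second inequality over $i\ne\lceil j/2\rceil$. The omitted left side is at most $\max_iz_i$. With $k_j=\lceil j^2/2\rceil-1$, we obtain $\sum_iz_i-\max_iz_i\le(j-1)B-k_j\alpha$. By (5),
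$$2D-1\ge j(1-\kappa)-(j-1)B+k_j\alpha.\tag{16}$$
If $B\le1/2$ and $D\le1/2$, it follows that $\alpha\le1/\{2(j+1)\}$ and $k_j\alpha\le j(\kappa-1/2)-1/2$. Hence $\alpha>\alpha^*(\kappa)$ implies $\varrho>1/2$.

Conversely, let $\alpha<\alpha^*(\kappa)$, and choose $j$ for which both of these inequalities are strict. For $b$ slightly below $1/2$, put $z_i=b-\alpha|2i-j-1|$. Then $z_1\ge2\alpha$, $B=b$, and (16) is an equality. So $D<1/2$.

By (5), $D<1/2$ forces some entry to exceed $1-\kappa$. Delete the entries below $1-\kappa$, which lie symmetrically at the two ends. This leaves $B$ unchanged and does not increase $D$. The result is a profile with $\max(B,D)<1/2$. ∎
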